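# Ordered or Hard: A Dichotomy for Partition Problems with Regular Analytic Objectives

Claude

*Autonomous unpublished manuscript*

Let $C$ be a nonempty open convex cone in $\mathbf R^d$. A *record* is a point of $C$, and a *dataset* is a finite list $\mathcal D=(R_1,\dots,R_n)$ of records. The main case is that of the manuscript [1], which we call *planar*: $d=2$, $R_i=(x_i,y_i)$, and $C$ lies in the half-plane $y>0$. Planar records are ranked by the *standard priority* $x/y$.

Fix $T\ge2$. A *partition* $\mathcal P=(P_1,\dots,P_T)$ assigns each record to one of $T$ labelled blocks. Blocks may be empty. If none is, the partition is *full*. We write $u_j$ for the sum of the records in $P_j$.

**Definition 1.** *An objective is a function $\Phi:(C\cup\{0\})^T\to\mathbf R$. It is additive, with score function $F$, if $\Phi(u)=\sum_jF(u_j)$ and $F(0)=0$.*

A partition is *maximal* if it attains

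$$V(\mathcal D)=\max_{\mathcal P}\ \Phi(u_1,\dots,u_T).\tag{1}$$

For example, the score $x^2/y$ selects the best boosting update with at most $T$ leaf values. Taking $T=2$ and $\Phi=F(u_1)$ gives the subset scan of Neill [12].

The question in [1] is when, for the power score $x^\gamma/y$, a best full partition can be found by sorting. Its answer is $\gamma=2$. A counterexample to sorting excludes only one algorithm. It leaves room for a different priority function, or for a method that does not sort. We show that for problem (1), with the objectives of Definition 3, a single counterexample implies NP-hardness under randomized reductions.

**Definition 2.** *A dataset is generic if any $d$ or fewer of its records are linearly independent. A partition is separable if, for any two nonempty blocks, some linear functional is positive on the records of one and negative on those of the other.*

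For generic planar data, the separable partitions are the *ordered* ones, in which each block is an interval in the priority order.

Let $\Delta(\mathcal D)$ be the polytope of tuples $(u_1,\dots,u_T)$ obtained by sharing the records fractionally among the blocks. For nonempty $J\subseteq\{1,\dots,T\}$, let $C_J$ be the set of tuples with $u_j\in C$ for $j\in J$ and $u_j=0$ otherwise.

**Definition 3.** *An objective is regular if:*

- *(R1) it is real analytic on each $C_J$;*
- *(R2) it is upper semicontinuous on each $\Delta(\mathcal D)$;*
- *(R3) for each $\mathcal D$ there is an integer $N\geq 1$ such that, on any segment in $\Delta(\mathcal D)$, each value is taken either at most $N$ times or on a whole subsegment.*

Condition (R3) holds whenever $\Phi$ is given on each $C_J$ by a formula built from arithmetic operations, real powers, exponentials and logarithms. Indeed, such functions are definable in an o-minimal structure [7], and the sets in a definable family have a bounded number of connected components [6]. An additive objective satisfies (R1) and (R2) if

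$$F\text{ is analytic on }C\text{ and upper semicontinuous on every cone generated by finitely many records.}\tag{2}$$

This allows a fixed penalty for each nonempty block. Power scores with $\gamma>1$ are regular on $x,y>0$.

**Definition 4.** *To cut a record $w$ is to replace it by $tw$ and $(1-t)w$, where $0<t<1$. A solver is a deterministic algorithm that takes a rational dataset, written in binary, and returns a list of partitions at least one of which is maximal.*

Allowing a list separates the search for a partition from the evaluation of $\Phi$. It also strengthens our hardness statement, which assumes nothing about the computability of $\Phi$.

**Theorem 1.** *Fix $d$, $T$ and a regular objective $\Phi$. The following are equivalent.*

- *(a) Every generic dataset has a separable maximal partition.*
- *(b) Cutting a record never increases $V$.*
- *(c) Cutting a record never increases $V$ on datasets of at most $T+1$ records.*

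*If these conditions hold, there is a polynomial-time solver. If they fail, there is none unless $\mathrm{RP}=\mathrm{NP}$. If they fail and $\Phi$ is continuous on each $\Delta(\mathcal D)$, the same hardness holds for maximization over full partitions.*

For additive objectives, hardness needs neither randomness nor (R3). In the two corollaries, NP-hardness refers to deterministic Turing reductions.

**Corollary 1.** *Let $F$ be a planar score satisfying (2), and fix $T$. Either every dataset has an ordered maximal partition, which can be found with $O(n^2T)$ evaluations and arithmetic operations, or finding a maximal partition is NP-hard.*

**Corollary 2.** *Fix $T\ge2$. The following hold whether or not partitions must be full.*

1. *On $x,y>0$, the score $x^\gamma/y$ has a polynomial-time solver for $\gamma\ge2$. Maximizing it is NP-hard for $1<\gamma<2$.*
2. *Maximizing the score $x^2(y+2)/(y+1)^2$ is NP-hard.*

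The last score is twice the decrease in the quadratic loss $\frac12y\theta^2-x\theta$ at the ridge leaf value $\theta=x/(y+1)$. Its close relatives $x^2/y$ and $x^2/(y+1)$ are convex, and are solved by sorting.

Sufficient conditions for ordered or separable optima have a long history. Fisher [8] treated least squares, and Chakravarty, Orlin and Rothblum [5] treated convex planar objectives. Barnes, Hoffman and Rothblum [3] allowed quasi-convex objectives in any dimension, and Hwang and Rothblum [10] required quasi-convexity only along edges. Polynomial algorithms for convex objectives appear in [9, 14]. Neill [12] and Pehlivanian and Neill [15] developed the theory for scan statistics. The hardness results we know concern particular objectives, or let $d$ or $T$ grow. We know of no earlier theorem that derives hardness of (1) from an arbitrary failure of sorting.

Such a theorem needs hypotheses. For absolute-error splits of categories, no ordering works and yet there is a fast algorithm [17]. Also, Theorem 1 cannot be improved to strong NP-hardness when $\Phi$ is efficiently comparable, unless $\mathrm P=\mathrm{NP}$, since integer data written in unary admit a polynomial algorithm [13].

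Theorem 1 has two further consequences. If the standard priority fails for a regular planar objective, then no polynomial-time priority succeeds, even one that depends on the whole dataset, unless $\mathrm{RP}=\mathrm{NP}$. And if $C$ and a regular $\Phi$ are semialgebraic over $\mathbf Q$, then (c) is a first-order sentence, so Tarski's procedure decides on which side $\Phi$ lies.

*Proof of Theorem 1.* By (R1), the value of any fixed partition is continuous in the records. We use this throughout.

Clearly (b) implies (c). Conversely, suppose that cutting $w$ increases $V$. Take a maximal partition of the cut dataset, and in each block replace the records other than the two pieces by their sum. This preserves the maximum after the cut and cannot raise the maximum before it. The new dataset has at most $T+1$ records before the cut, so (c) fails.

We next prove that the conditions are sufficient for a solver. Recall that the separable partitions of a generic dataset depend only on the signs of its $d\times d$ determinants.

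<u>Claim 1:</u> Under (R1) and (R2), condition (b) implies (a).

<u>Proof:</u> Suppose a generic dataset has no separable maximal partition. The same is then true throughout a neighborhood of it. This neighborhood is covered by finitely many relatively closed sets, on each of which one partition is maximal. Hence some partition is maximal on a nonempty open subset. Among such partitions choose $\mathcal P$ with the fewest nonempty blocks, and let $J$ index those blocks.

Two of them, $P_j$ and $P_k$, cannot be separated. Put $L=\nabla_j\Phi-\nabla_k\Phi$, evaluated at the block sums. By (b), moving a small fraction of a record from one of these blocks to the other cannot help. So $L\ge0$ on the records of $P_j$, and $L\le0$ on those of $P_k$.

If $L\ne0$, its kernel contains at most $d-1$ records, and these are independent. A small change in $L$ would then separate the two blocks. Thus $L=0$.

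This holds for an open set of datasets, hence on an open subset of $C_J$, hence on all of $C_J$. Therefore $\Phi$ is constant as $(u_j,u_k)$ moves through $(u_j+tu_k,(1-t)u_k)$, $0\le t<1$. By (R2), merging the two blocks does not lower the value. This contradicts the choice of $\mathcal P$. ■

<u>Claim 2:</u> Condition (a) gives a polynomial-time solver.

<u>Proof:</u> We use the perturbation and enumeration of [9]. Assume $n\ge d$. For any positive rationals $\omega_i$, set

$$R_i(\epsilon)=R_i+\epsilon\,\omega_i\,(1,i,\dots,i^{d-1}).\tag{3}$$

Each $d\times d$ determinant is a polynomial in $\epsilon$ with a nonzero Vandermonde leading coefficient. Its sign for small $\epsilon>0$ is that of its lowest nonzero coefficient. So for all small $\epsilon$ the data are generic and have the same separable partitions. One of these is maximal along a sequence $\epsilon\to0$, and is therefore maximal for $\mathcal D$.

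Take $\omega_i=1$. Hyperplanes through the origin divide the perturbed data in $O(n^{d-1})$ ways, which can be listed in polynomial time. A separable partition is determined by its set of nonempty blocks and one such division for each pair of them. This gives a list of length $n^{O(dT^2)}$. ■

For the necessity, assume that (b) fails. The difficulty is that we know little about the set on which $\Phi$ is largest. It may be curved or have positive dimension, and we cannot compute it. We will use the solver to locate a maximizer, and random sizes to rule out accidental ties.

By continuity, there is a rational dataset $\mathcal D$, consisting of a list $\mathcal D'$ and a record $w$, for which cutting $w$ increases $V$. Fix a number $c$ strictly between the maxima before and after the cut. Let $N$ be given by (R3) for this $\mathcal D$.

For a positive integer $M$, call $w/M$ a *unit*. A *configuration* consists of a partition of $\mathcal D'$ and real *loads* $m_j\ge0$ with sum $M$, where block $j$ receives $m_j$ units. Its block sums lie in $\Delta(\mathcal D)$. It is *integral* if the loads are integers. For the full problem, we also require each block of an integral configuration to have a record or a positive load. Let $c_M$ be the largest value of an integral configuration.

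<u>Claim 3:</u> There is $\delta>0$ such that, for all large $M$, every configuration of value $c_M$ has two loads of at least $\delta M$.

<u>Proof:</u> Rounding the profitable cut shows that $c_M\ge c$ for large $M$. For the full problem we also give one unit to each empty block, and use continuity on $\Delta(\mathcal D)$.

If the claim failed, a sequence of configurations of value at least $c$ would converge to one that puts all of $w$ in a single block. That limit is a partition of $\mathcal D$. By (R2) its value is at least $c>V(\mathcal D)$, which is impossible. ■

<u>Claim 4:</u> We can construct a dataset of $O(\log M)$ records whose partitions give exactly the integral configurations.

<u>Proof:</u> Keep $\mathcal D'$, and divide $w$ into pieces as in [11]: while $m>0$ units remain, take a piece of $\lceil m/T\rceil$ units. This produces $O(T\log M)$ pieces. Any $T$ integer loads with sum $m$ include one of at least $\lceil m/T\rceil$. Assign the piece there and continue by induction. ■

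We reduce from the following problem, which is NP-hard by Lemma 1 of the Appendix. The input is an $h\times\ell$ matrix $A$ of zeros and ones, with no zero row or column. We must distinguish two cases.

- *Yes:* the system $A\xi=\mathbf 1$ has a solution in $\{0,1\}^\ell$.
- *No:* it has no real solution whose coordinates take at most $T$ distinct values.

Let $n_k$ be the sum of row $k$. Put

$$\rho=2hN\,T^{\ell+T+1},\qquad B=h\ell(\rho+1).$$

Choose $M$, with polynomially many bits, so that Claim 3 applies and $\delta M>TB$. Suppose for now that the solver returns a single maximal partition. Use Claim 4 to obtain an integral configuration $U$ of value $c_M$. Then perform the following round $T-1$ times.

1. Let $p,q$ be the two blocks of $U$ with the largest loads. Reject if either load is at most $B$.
2. Draw $r_1,\dots,r_h$ independently and uniformly from $\{1,\dots,\rho\}$. Remove $\sum_kr_k$ units from block $p$ and $\sum_k(n_k-1)r_k$ units from block $q$.
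3. Form the removed units into $\ell$ records, called *items*. Item $i$ has $a_i=\sum_kr_kA_{ki}$ units. Merge the remainder of each nonempty block $j$ into one record, called *anchor* $j$.
4. Call the solver on the items and anchors. Let it put item $i$ in block $z(i)$ and anchor $j$ in block $\pi(j)$.
5. Accept if $A\xi=\mathbf 1$ has a solution of the form $\xi_i=\lambda_{z(i)}$, with $\lambda\in\mathbf R^T$. This is a linear system in $\lambda$.
6. Otherwise regard the returned partition as an integral configuration. If $\pi(p)\ne\pi(q)$, move all but one unit of the load of block $\pi(q)$ to block $\pi(p)$. The result is the new $U$.

Reject if no round accepts. A no instance is never accepted, since step 5 exhibits a solution with at most $T$ values.

<u>Claim 5:</u> A yes instance is accepted with probability at least $1/2$, however the solver chooses among maximal partitions.

<u>Proof:</u> Consider a round that starts with $U$ of value $c_M$. Fix any assignment $(z,\pi)$, and let $J$ be the set of blocks it uses. With $e_1,\dots,e_T$ the standard basis of $\mathbf R^T$, define

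$$v_k=\sum_iA_{ki}\,e_{z(i)}-e_{\pi(p)}-(n_k-1)\,e_{\pi(q)},\qquad Q=\operatorname{span}(v_1,\dots,v_h).\tag{4}$$

The coordinates of each $v_k$ sum to zero. Write $v\otimes w$ for the tuple whose $j$th entry is $w$ times the $j$th coordinate of $v$. The block sums of the assignment are

$$U^\pi+\frac1M\sum_kr_k\,v_k\otimes w,\tag{5}$$

where $U^\pi$ is obtained by regrouping the block sums of $U$ according to $\pi$, and does not depend on $r$. For every real $r\in(0,\rho+1)^h$, the point (5) lies in $C_J\cap\Delta(\mathcal D)$. Its value $g(r)$ is therefore analytic on this box.

If $g$ is not identically $c_M$, then

$$\Pr\big[g(r)=c_M\big]\le hN/\rho.\tag{6}$$

This is the Schwartz–Zippel argument. Start at a point where $g\ne c_M$, and replace its coordinates by the random ones, one at a time. Along a line through a point where $g\neq c_M$, analyticity prevents $g=c_M$ on a subsegment. By (R3), at most $N$ choices of the next coordinate give $g=c_M$.

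There are at most $T^{\ell+T}$ assignments. So, except with probability at most $1/(2T)$, every assignment with $g(r)=c_M$ has $g\equiv c_M$. Assume this is the case.

Every partition of the items and anchors is an integral configuration, so its value is at most $c_M$. A zero-one solution $\xi$ rebuilds $U$: put item $i$ in block $p$ if $\xi_i=1$, and in block $q$ otherwise. Hence the returned assignment has value $c_M$, and its $g$ is constant. The points (5) fill an open subset of the affine space $E=U^\pi+Q\otimes w$, which lies in the linear span of $C_J$. Since $E\cap C_J$ is convex and open in $E$, analyticity gives

$$\Phi=c_M\quad\text{on }E\cap C_J.\tag{7}$$

**Case 1:** $e_{\pi(p)}-e_{\pi(q)}\notin Q$.

Choose $\lambda\in\mathbf R^T$ orthogonal to $Q$ with $\lambda_{\pi(p)}-\lambda_{\pi(q)}=1$. Constant vectors are orthogonal to $Q$, so we may take $\lambda_{\pi(q)}=0$. By (4), the equation $\lambda\cdot v_k=0$ reads $\sum_iA_{ki}\lambda_{z(i)}=1$. Step 5 accepts.

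**Case 2:** $e_{\pi(p)}-e_{\pi(q)}\in Q$.

This includes $\pi(p)=\pi(q)$. The transfer in step 6 stays in $E$ and empties no block. By (7), the new $U$ again has value $c_M$.

It remains to show that Case 2 cannot occur $T-1$ times. We assert that after $s$ such rounds there is a set $H$ of at most $T-s$ blocks with total load at most $sB$ outside it. This is trivial for $s=0$.

Given such an $H$, Claim 3 shows that $p,q\in H$. Let $H'$ be the image under $\pi$ of the anchors of $H\setminus\{q\}$. In the new $U$, the load outside $H'$ consists of at most $sB$ units from anchors outside $H$, at most $B-1$ units from items, and at most one unit left by the transfer. This proves the assertion for $s+1$.

At $s=T-1$ the assertion contradicts Claim 3. So some round accepts, unless one of the exceptional events occurs. Their total probability is below $1/2$. ■

If the solver returns a list, we branch over its members and accept if any branch accepts. There are at most $T$ successive calls, so there are polynomially many branches. Claim 5 applies to the branch that always takes the first maximal member. A polynomial-time solver therefore gives $\mathrm{NP}\subseteq\mathrm{RP}$.

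<u>Claim 6:</u> Condition (a) implies (b).

<u>Proof:</u> Suppose that (a) holds and (b) fails. Run the procedure on $dT^2$ disjoint copies of the system $\xi_1=1$, $\xi_1+\xi_2=1$, which has a zero-one solution. Number the items first, with the two items of each copy adjacent.

In step 4, return a maximal partition that is separable after the perturbation (3), with $\omega_i=a_i$ for items and $\omega_i=1$ for anchors. It exists by the proof of Claim 2. On the perturbed item $i$, a linear functional equals $a_i$ times a polynomial in $i$ of degree less than $d$. So for each pair of distinct blocks $j,k$, fewer than $d$ indices $i$ have $\{z(i),z(i+1)\}=\{j,k\}$.

Some copy therefore has both its items in one block. Its equations have no solution with $\xi_1=\xi_2$, so step 5 never accepts. This contradicts Claim 5. ■

The theorem follows. □

*Proof of Corollary 1.* If (b) holds, Claim 1 gives an ordered maximal partition for generic data. By continuity there is one for all data, with ties in priority broken in any way. The usual dynamic program over intervals finds it [8, 15]. If (b) fails, apply Lemma 2 of the Appendix. □

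*Proof of Corollary 2.* For $\gamma\ge2$ the power score is convex. For fixed $d$ and $T$, the algorithm of [9] lists in polynomial time a set of partitions containing a maximizer of any convex objective, subject to any prescribed set of block-size vectors. This covers both versions of the problem.

For $1<\gamma<2$, cutting a lone record in half multiplies its score by $2^{2-\gamma}>1$, so Lemma 2 applies.

For $F=x^2(y+2)/(y+1)^2$, take

$$u=(23,18),\qquad u'=(21,18),\qquad w=(231,190).$$

At $(x,18)$, the first and second derivatives of $F$ along $w$ are

$$\frac{210\,x(44-x)}{361}\qquad\text{and}\qquad\frac{4400x^2-194040x+2134440}{361}.$$

The first derivatives at $u$ and $u'$ are equal and positive. The second derivatives are $-880/361$ and $0$.

Let $\mathcal D=(u-\epsilon w,\ u'-\epsilon w,\ 2\epsilon w)$. Cutting the third record in half allows the value $F(u)+F(u')=19400/361$. For small $\epsilon$, every partition of $\mathcal D$ does worse.

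- If the first two records are together, the value tends to $F(u+u')=73568/1369<19400/361$.
- If they are apart and the third joins one of them, the value is $19400/361-(440/361)\epsilon^2+O(\epsilon^3)$.
- If all three are apart, there is a loss of order $\epsilon$, since $F(2\epsilon w)=O(\epsilon^2)$.

So (b) fails, and Lemma 2 applies. □

Analyticity cannot be weakened to smoothness in Theorem 1. Take $T=2$ and $F(x,y)=f(y)$, where

$$f(y)=-\exp\Big(-\frac1{(y-2)(3-y)}\Big)\ \text{ for }2<y<3,\qquad f(y)=0\ \text{ otherwise}.$$

For three records with $y=(\frac14,2,\frac14)$ in priority order, every ordered partition has negative value, while isolating the middle record gives $0$. Yet the problem is easy.

- If $\sum y_i\notin(2,3)$, one block is maximal.
- If $\sum y_i\in(2,3)$ and no $y_i$ exceeds $2$, add records in decreasing order of $y_i$ until the total lies in $[1,2]$. This block and its complement have value $0$.
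- Otherwise one $y_i$ exceeds $2$. Since $f$ decreases and then increases, it is best either to isolate that record or to use one block.

Condition (R2) is needed as well. For $F=1/y$ and $T=2$, it is best to isolate a record of least $y$, whatever its priority.

Power scores with $\gamma\le1$ violate (R2) and are not classified here. Nor do we classify the full problem for nonconvex objectives that satisfy (a).

## A Appendix

**Lemma 1.** *Fix $T\geq 2$. Given a zero-one matrix $A$ with no zero row or column, it is NP-hard to distinguish the case where $A\xi=\mathbf 1$ has a zero-one solution from the case where it has no real solution with at most $T$ distinct coordinate values.*

*Proof.* The argument is list decoding of the kind used for promise constraint problems [4]. A Label Cover instance is a bipartite graph with a map $\phi_e:\Sigma\to\Sigma$ on each edge $e=(v,v')$. A labelling satisfies $e$ if $\phi_e$ sends the label of $v$ to that of $v'$. By [2, 16], for every $\epsilon>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies less than an $\epsilon$ fraction of the edges. Take $\epsilon=T^{-2}$.

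Introduce variables $\alpha_{v,a}$ for $a\in\Sigma$ and $\beta_{v,S}$ for $S\subseteq\Sigma$. For all vertices, subsets, edges and labels, impose

$$\sum_{a\in\Sigma}\alpha_{v,a}=1,\qquad \beta_{v,S}+\sum_{a\in S}\alpha_{v,a}=1,\qquad \beta_{v,\phi_e^{-1}(a)}+\alpha_{v',a}=1.$$

A satisfying labelling gives a zero-one solution.

Now take a real solution with at most $T$ values. A vector with $k$ nonzero entries has at least $k+1$ distinct subset sums: zero, the partial sums of its positive entries, and the partial sums of its negative entries. By the first two equations, each vector $\alpha_v$ has between $1$ and $T-1$ nonzero entries.

The last two equations give $\alpha_{v',a}=\sum_{\phi_e(b)=a}\alpha_{v,b}$. So every label in the support of $\alpha_{v'}$ has a preimage in the support of $\alpha_v$. Labels drawn independently and uniformly from the supports satisfy each edge with probability at least $T^{-2}$. □

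**Lemma 2.** *Let $\Phi$ be additive, with $F$ satisfying (2). If (b) fails, finding a maximal partition is NP-hard under deterministic Turing reductions. If $F$ is continuous on the cones in (2), the same holds for full partitions.*

*Proof.* We use a standard monotonicity fact. Let $f$ be strictly concave on an interval $I$, and let $W$ be any function on a set of reals. For each $\sigma$, maximize $W(s)+f(\sigma-s)$ subject to $\sigma-s\in I$. Then

$$\text{if }s,s'\text{ are maximizers for }\sigma<\sigma'\text{ respectively, then }s\le s'.\tag{8}$$

Otherwise $\sigma-s'$ and $\sigma'-s$ lie strictly between $\sigma-s$ and $\sigma'-s'$, and exchanging $s$ with $s'$ increases the sum of the two values. In particular, only countably many $\sigma$ have more than one maximizer.

Take rational $\mathcal D'$ and $w$ as in the proof of Theorem 1. For $\sigma$ near $1$, cutting $\sigma w$ is still profitable. Allow $\sigma w$ to be divided freely, so that block $j$ has sum $b_j+t_jw$, where $b_j$ comes from $\mathcal D'$ and $\sum t_j=\sigma$. Call block $j$ *loaded* if $t_j>0$.

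Maximal configurations exist by upper semicontinuity, and each has at least two loaded blocks. For each $\sigma$, choose one that minimizes the number of nonempty blocks plus the number of loaded blocks. Put $f_j(t)=F(b_j+tw)$, which is analytic for $t>0$.

<u>Claim:</u> For all but countably many $\sigma$, some loaded block has $f_j$ strictly concave near $t_j$.

<u>Proof:</u> Any two loaded blocks satisfy $f_j'(t_j)=f_k'(t_k)$ and $f_j''(t_j)+f_k''(t_k)\le0$. The functions $f_j,f_k$ cannot both be affine, since one load could then be moved entirely to the other block without loss.

If one is affine, the other is not, and has a local maximum after a linear function is subtracted. Its first nonzero Taylor term of order at least two is then even and negative, which gives strict concavity.

If no loaded block has affine $f_j$, then either some $f_j''(t_j)<0$ or all these second derivatives vanish. The latter puts $\sigma=\sum t_j$ in a countable set. ■

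Call this block $1$, and call another loaded block $2$. For uncountably many $\sigma$, block $1$ has the same records of $\mathcal D'$, and $t_1$ is interior to the same rational interval $I$ on which $f_1$ is strictly concave. Apply (8), with $W(s)$ the best total of the other blocks when they share $sw$ and the remaining records. We can then fix a $\sigma$ for which $t_1$ is the only optimal load in $I$.

Remove $\epsilon w$ from each of blocks $1$ and $2$, where $\epsilon$ is a small positive rational. Merge the remainder of each nonempty block into an anchor, and let $2\epsilon w$ be freely divisible.

Merging nonempty blocks of the chosen configuration strictly lowers its value, by minimality. So for small $\epsilon$, upper semicontinuity shows that every maximal configuration of the new problem keeps the anchors apart. By the choice of $\sigma$, it gives the first anchor exactly half of $2\epsilon w$.

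Now change the amounts of $w$ in the anchors to nearby rationals, letting the amount $\eta$ in the first anchor range over a short rational interval. Divide $2\epsilon w$ into $M$ units. If the changes are small and $M$ is large, every maximal integral configuration keeps the anchors apart and gives the first a number of units $m\in[M/3,2M/3]$. Otherwise a limit of counterexamples would be a maximal configuration violating the preceding paragraph. For full partitions, this step uses continuity to fill empty blocks with single units.

By Claim 4, one call to the algorithm finds such a configuration for any rational $\eta$ in the interval. By (8), $m$ is nonincreasing in $\eta$, whichever maximizers are returned. Bisect the interval repeatedly, keeping the half on which $m$ changes less. After $O(\log M)$ calls, its endpoints have the same $m$. At its midpoint, every maximal configuration has this $m$. Fix this $\eta$, and obtain a maximal configuration with unit counts $m_1=m,m_2,\dots,m_T$. Some $q\ne1$ has $m_q\ge M/(3T)$.

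Let $k$ be the least positive integer that divides none of the positive subset sums of $m_2,\dots,m_T$. Then $\operatorname{lcm}(1,\dots,k-1)\le M^{2^T}$, so $k=O(\log M)$.

Consider a PARTITION instance of positive integers $a_1,\dots,a_\ell$ with sum $2B$. Carry out the above with $M$ a large constant times $B^2$, so that $kB<M/(3T)$. Remove $kB$ units from each of blocks $1$ and $q$. Merge the remainder of each nonempty block into one record, and add items of $ka_i$ units. Every partition of this dataset is an integral configuration.

If the instance has a solution, the maximal value is attainable. The algorithm must then give exactly $m$ units to the block of the first anchor. Reducing modulo $k$ shows that any other merged records in that block have $\sum m_j\equiv0$, and hence $\sum m_j=0$. The items in that block therefore satisfy $\sum a_i=B$. Checking this equality decides PARTITION. □
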